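# Attaining the Induced Cramér–Rao Bound in Semi-Blind Gaussian Independent Vector Analysis Can Be as Hard as Learning With Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In semi-blind Gaussian Independent Vector Analysis (IVA) the source covariances are known, and Maximum Likelihood (ML) separation amounts to finding the right solution of the extended SeDJoCo equations. The benchmark is the induced Cramér–Rao Lower Bound (iCRLB) on the Interference-to-Source Ratio (ISR). We show that, if Learning With Errors (LWE) is hard, this benchmark can be out of reach of every polynomial-time algorithm even when ML attains it.

We construct two explicit families with two sources per dataset, in which the number of datasets $M$ grows with the observation length $T$. In the first, for any fixed $0<\varepsilon\le 1/2$, the sources are jointly stationary, $M\le T^{\varepsilon}$, and the iCRLB is at most $T^{-1+\varepsilon}$. In the second, the sources are temporally i.i.d., $M$ is polynomial in $T$, and the iCRLB is at most $(1+o(1))/T$. For both we prove, unconditionally, that the average ISR of ML separation, clipped at 0 dB, is asymptotic to the average iCRLB. Under the LWE assumption and random orthogonal mixing, the same quantity tends to $2/\pi$ for every polynomial-time separator. This is the value obtained by leaving the mixtures untouched.

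## I. Introduction

IVA separates several sets of linear mixtures jointly, using the dependence between corresponding sources in different sets [1], [2]. For Gaussian sources with arbitrary known covariances, Weiss, Yeredor, Cheema and Haardt [3] identified the likelihood equations as an extension of the "Sequentially Drilled" Joint Congruence (SeDJoCo) transformation [4]. They derived the iCRLB, proposed two iterative solvers, and showed by simulation that the bound is attained.

The equations have many solutions. For locating the ML one, [3] points to correction strategies developed for a single dataset [5], [6]. It is natural to hope for an efficient algorithm that provably approaches the iCRLB whenever ML does. We show that, under a standard cryptographic assumption, there is none.

### A. From Extended SeDJoCo to the Cost of Separation

We observe $X_m=A_mS_m\in\mathbb R^{K\times T}$ for $m=1,\dots,M$, with unknown nonsingular $A_m$. The $k$-th rows of all the $S_m$ form a zero-mean Gaussian vector with a known positive definite covariance $C_k$, and these $K$ vectors are independent. Write $P_k=C_k^{-1}$, and index the $T\times T$ blocks by $(m,m')$. With $Q_k^{(m,m')}=X_mP_k^{(m,m')}X_{m'}^{\mathsf T}/T$, the normalized log-likelihood of the demixing matrices is, up to a constant,

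$$\mathcal L=\sum_m\ln|\det B_m|-\frac12\sum_{k,m,m'}e_k^{\mathsf T}B_mQ_k^{(m,m')}B_{m'}^{\mathsf T}e_k .\tag{1}$$

Its stationary points are the solutions of the extended SeDJoCo equations $\sum_{m'}B_mQ_k^{(m,m')}B_{m'}^{\mathsf T}e_k=e_k$. For $T\ge K$, a global maximizer exists with probability one [3, proof of Theorem 1].

Let $\mathcal K_{k\ell}[m,m']=\operatorname{Tr}(P_k^{(m',m)}C_\ell^{(m,m')})/T$. The iCRLB of [2], [3] is

$$\mathrm{iCRLB}_{k\ell}^{(m)}=\frac1T\Big[(\mathcal K_{k\ell}-\mathcal K_{\ell k}^{-1})^{-1}\Big]_{mm}\frac{\operatorname{Tr}C_\ell^{(m,m)}}{\operatorname{Tr}C_k^{(m,m)}}.\tag{2}$$

For an estimate with gain matrices $G_m=\widehat B_mA_m$, we use

$$\mathrm{ISR}_{k\ell}^{(m)}=E\min\left\{1,\ \frac{G_m[k,\ell]^2}{G_m[k,k]^2}\cdot\frac{\operatorname{Tr}C_\ell^{(m,m)}}{\operatorname{Tr}C_k^{(m,m)}}\right\}.\tag{3}$$

This is the ISR of [3] clipped at 0 dB, so that very rare small denominators do not dominate it. Lower bounds on (3) also hold without clipping. The subscript "norm" denotes the average over $m$ and $k\ne\ell$.

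Our results concern two families with $K=2$. The last row of the table assumes LWE and independent Haar-distributed orthogonal mixing matrices.

| | Family S | Family W |
|---|---|---|
| Sources | jointly stationary | temporally i.i.d. |
| Number of datasets | $T^{\Omega(1)}\le M\le T^{\varepsilon}$ | $T\le M\le T^{O(1)}$ |
| Every iCRLB element | $\le T^{-1+\varepsilon}$ | $\le(1+o(1))/T$ |
| $\mathrm{ISR}_{\rm norm}$ of ML | $\sim\mathrm{iCRLB}_{\rm norm}$ | $\sim\mathrm{iCRLB}_{\rm norm}$ |
| $\mathrm{ISR}_{\rm norm}$ in polynomial time | $\to 2/\pi$ | $\to 2/\pi$ |

The obstruction is the sign ambiguity, which is harmless within a single dataset. In our models, almost all datasets can be separated only by comparison with a sum of sources from the remaining ones. Forming that sum requires the relative signs of its terms. The data determine these signs but hide them computationally.

The closest lower bound we know of in source separation is due to Auddy and Yuan [7]. For $K$ non-Gaussian sources, they show that order $K$ samples suffice statistically, whereas low-degree polynomial estimators need order $K^2$, up to logarithms. Our bound applies to all polynomial-time algorithms, with a fully known source distribution, and allows $T$ to exceed any prescribed power of the number of unknowns.

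The cryptographic step adapts the lossy-matrix argument of [8], in the parameter range used by Micciancio and Peikert [9]. The passage from uniform residues to Gaussian variables follows an idea in [10]. Song, Zadik and Bruna [11] gave lattice-based lower bounds for another Gaussian estimation problem, learning a periodic neuron. Our contributions are the IVA models, the amplification to chance-level separation, and the analysis of the global ML solution.

### B. Justification of the Hardness Assumption

**Assumption (LWE).** Let $q=q(d)$ be prime, and let $q$ and $r=r(d)$ be polynomially bounded and efficiently computable. Draw $\mathsf G\in\mathbb Z_q^{r\times d}$ and $\mathsf s\in\mathbb Z_q^d$ uniformly. Let $\mathsf e$ have $r$ independent $\mathcal N(0,d)$ entries, rounded to integers. No randomized polynomial-time algorithm distinguishes $(\mathsf G,\mathsf G\mathsf s+\mathsf e\bmod q)$ from a uniform pair with non-negligible advantage.

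This is the standard decisional LWE assumption. By Regev's reduction [12, Theorem 1.1 and Section 4], such a distinguisher would give a polynomial-time quantum algorithm approximating the lattice problems GapSVP and SIVP within polynomial factors in the worst case.

A *polynomial-time separator* is a randomized algorithm that receives the covariances and the mixtures to polynomially many bits, runs in time polynomial in $MT$, and outputs nonsingular matrices $\widehat B_m$. It need not use the likelihood. Independent training data would not help it, since it can generate such data itself.

Section II describes the models, and Section III evaluates their iCRLB. Section IV shows that ML attains the bound, Section V proves the lower bound, and Section VI concludes.

## II. Two Families of Gaussian IVA Models

The models are indexed by an integer $d\to\infty$. Fix $0<\varepsilon\le1/2$ and a sufficiently large integer $a=a(\varepsilon)>6/\varepsilon$. Set

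$$n=d^2,\qquad r=4\Big\lfloor\frac{n}{80\ln n}\Big\rfloor,\qquad N=n^4,\qquad L=4n^a .$$

For large $n$ we have $n/(21\ln n)\le r\le n/(20\ln n)$.

We write $O^*(x)$ for a quantity whose norm is at most $n^Cx$ for large $n$, where **$C$ does not depend on $a$**. Thus, for fixed $c>0$, the choice of $a$ makes $O^*(L^{-c})$ smaller than any prescribed power of $1/n$.

### A. The Common Core

There are $Nn+1$ *nodes*: hubs $h_0,\dots,h_N$, and $n-1$ leaves for each link $j=1,\dots,N$. Draw independent standard Gaussian $V_j\in\mathbb R^{r\times n}$, $U\in\mathbb R^{r\times N}$ and $\xi_0,\dots,\xi_N\in\mathbb R^r$. For noise levels $\nu,\nu_\star\in[1/L,1/2]$, put

$$p_j=\sqrt{\tfrac{1-\nu}{n}}\,V_j\mathbf 1+\sqrt\nu\,\xi_j,\qquad z=\sqrt{\tfrac{1-\nu_\star}{N}}\,U\mathbf 1+\sqrt{\nu_\star}\,\xi_0 .\tag{4}$$

Hub $h_{j-1}$ *owns* the first column of $V_j$, and the leaves of link $j$ own one other column each. For $j\ge1$, hub $h_j$ also owns $p_j$ and the $j$-th column of $U$. Each node therefore owns at most three vectors, which are independent and standard Gaussian.

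Each node is represented by one or more *node datasets*, whose first sources contain the vectors it owns. There is also a *target group* $\mathcal G$, consisting of a dataset $\star$ and $F$ followers. The first source of $\star$ contains $z$. The followers have

$$S_f=S_\star+\delta\,\Xi_f,\qquad f=1,\dots,F,\tag{5}$$

where the $\Xi_f\in\mathbb R^{2\times T}$ are independent and standard Gaussian. The second sources of $\star$ and of the node datasets are fresh independent standard Gaussian vectors.

### B. Family S: Stationary Sources

Take
$$T=L,\qquad \nu=\nu_\star=T^{-1+\varepsilon},\qquad\delta=1,\qquad F=n^6,$$
with one dataset per node. Then $M=n^6+n^5+2\le T^\varepsilon$ for large $n$.

Partition the time indices into blocks $I_0,\dots,I_N$ of size $r$ and two further blocks of equal size. For $j\ge1$, place $p_j$ and the columns of $V_j$ on $I_j$, each in the first source of its owner. Place the columns of $U$ on $I_0$ in the same way, and place $z$ on $I_0$ in the first source of $\star$.

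All remaining entries of these first sources are independent centered Gaussians. They have unit variance, except that node datasets have variances $3/2$ and $1/2$ on the two further blocks.

To obtain stationary sources, note that all blocks have even size. Pair the indices within each block, and map the $i$-th pair to the vectors
$$\sqrt{2/T}\,(\cos\omega_it)_{t=1}^T,\qquad \sqrt{2/T}\,(\sin\omega_it)_{t=1}^T,\qquad \omega_i=(2i-1)\pi/T .$$
These vectors form an orthonormal basis. After the change of basis, every covariance block is a linear combination of the Toeplitz matrices $[\cos\omega_i(t-t')]$, so the sources are jointly stationary. The transformation is efficiently invertible and preserves (1)–(3). We therefore work in the original coordinates.

### C. Family W: White Sources

Take
$$T=r,\qquad \nu=1/L,\qquad\nu_\star=1/2,\qquad\delta=L^{-10},\qquad F=L^2 .$$
The first source of $\star$ is $z$. Node $i$ has $2L+1$ datasets, with first sources

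$$u_{i0},\dots,u_{iL}\qquad\text{and}\qquad v_{il}=u_{i0}+u_{il}+\delta\,\xi_{il},\quad 1\le l\le L.\tag{6}$$

The $u_{il}$ include the vectors owned by $i$. The other $u_{il}$ and all the $\xi_{il}$ are fresh standard Gaussian vectors. The sources are temporally i.i.d., as in [1], and $M=L^2+O^*(L)$.

In both families each source entry has its own independent Gaussian innovation, so the covariances are positive definite. In both, $\mathcal G$ contains a fraction $1-o(1)$ of the datasets.

## III. iCRLB on the ISR for the Two Families

**Theorem 1 (value of the bound).** *Uniformly over $m\in\mathcal G$, both iCRLB elements equal $(1+o(1))\nu/r$ in Family S and $(1+o(1))/T$ in Family W. The elements of the node datasets are $O(1/T)$ in Family S and at most $(1+o(1))/T$ in Family W.*

*Proof.* The matrices $C_2$ and $P_2$ are block diagonal, with one block for each node dataset and one for $\mathcal G$. Hence so are $\mathcal K_{12}$ and $\mathcal K_{21}$.

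For a node dataset, let $\lambda_m=\operatorname{Tr}P_1^{(m,m)}\operatorname{Tr}C_1^{(m,m)}/T^2$. The two elements in (2) are
$$\frac1{T(\lambda_m-1)}\qquad\text{and}\qquad\frac{\lambda_m}{T(\lambda_m-1)} .$$
In Family S, $\lambda_m=4/3+O(Nr/T)+O(r/(T\nu))=4/3+o(1)$. In Family W, $\lambda_m\ge\delta^{-2}$. This proves the claim for node datasets.

On $\mathcal G$ both sources have the same covariance $\Sigma\otimes I_T$. Let $\Gamma=\Sigma^{-1}\circ\Sigma$ be the entrywise product. By (5),
$$x^{\mathsf T}\Gamma x=\|x\|^2+\delta^{-2}\sum_f(x_f-x_\star)^2 .$$
On this block,
$$\mathcal K_{21}=\Gamma,\qquad \mathcal K_{12}=\Gamma+g\,e_\star e_\star^{\mathsf T},\qquad g=\frac rT(\nu_\star^{-1}-1).$$

By the Sherman–Morrison formula, both matrices $\mathcal K_{k\ell}-\mathcal K_{\ell k}^{-1}$ have the form
$$J=\Gamma-\Gamma^{-1}+g'vv^{\mathsf T}.$$
For one of them, $v=e_\star$ and $g'=g$. For the other, $v=\Gamma^{-1}e_\star$ and $1/g'=1/g+v_\star$. In the second case $\mathbf 1^{\mathsf T}v=1$ and $v_f=v_\star/(1+\delta^2)$, so $0<v_\star\le2/F$. In both cases $v$ is a probability vector.

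Since $\Gamma-\Gamma^{-1}\succeq\Gamma-I$,
$$(x_m-v^{\mathsf T}x)^2\le2\sum_f(x_f-x_\star)^2\le2\delta^2\,x^{\mathsf T}(\Gamma-\Gamma^{-1})x .$$
Cauchy–Schwarz gives $x_m^2\le(1/g'+2\delta^2)\,x^{\mathsf T}Jx$. In particular, $J$ is positive definite. Also $\mathbf 1^{\mathsf T}J\mathbf 1=g'$. Since $[J^{-1}]_{mm}=\max_{x\neq0}x_m^2/x^{\mathsf T}Jx$, we obtain
$$[J^{-1}]_{mm}=1/g+O(\delta^2+1/F).$$
Finally, $1/g\sim T\nu/r\to\infty$ in Family S, and $g=1$ in Family W. ∎

## IV. The ML Solution of Extended SeDJoCo

### A. Preliminaries

By equivariance we may take all $A_m=I$, so that $G_m=B_m$. Let $s_m,w_m$ be the two rows of $S_m$, and let $y_m,y'_m$ be the two *outputs*, the rows of $B_mS_m$. Put $\varphi(x)=x-1-\ln x\ge0$.

We work on the event $\mathcal E$ on which the following two properties hold.

1. For every link $j$ and every nonzero $x\in\{0,1\}^n$, $\|V_jx\|\ge n^{-21}$.
2. Each of the polynomially many Gaussian quadratic forms used below lies within $n^{1/10}$ standard deviations of its mean. These are weighted inner products of source and noise vectors, chi-square variables, and entries of a Wishart matrix.

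The coordinates of $V_jx$ are independent and have density at most $1/2$. Hence the first property fails with probability at most $N2^nn^{-21r}\le N(2/e)^n$. By the Hanson–Wright inequality [13], a Gaussian quadratic form deviates by $t\ge1$ standard deviations with probability at most $2e^{-ct}$. Thus $\Pr(\mathcal E^c)$ is smaller than every inverse power of $n$.

At a maximizer of (1), stationarity under a common scaling of the $k$-th outputs gives

$$y^{\mathsf T}P_1y=y'^{\mathsf T}P_2y'=MT.\tag{7}$$

Since $\|C_k^{(m,m)}\|\le3$, a Schur complement gives $\|y_m\|^2,\|y'_m\|^2\le3MT$. So $\|B_m\|=O(\sqrt M)$ on $\mathcal E$.

In a node dataset, the second output enters $2\mathcal L$ only through $2\ln|\det B_m|-\|y_m'\|^2/T$. This is maximized when $y'_m\perp y_m$ and $\|y'_m\|^2=T$, with value $\ln(\|y_m\|^2/T)$ plus a constant. After this elimination,

$$2\mathcal L=\text{const}+\sum_i\Phi_i+\Phi_{\mathcal G}+\frac{\|\hat z\|^2}{T}-\frac{\|\rho_0\|^2}{T\nu_\star}-\sum_{j=1}^N\frac{\|\rho_j\|^2}{T\nu}.\tag{8}$$

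Here a hat on a core variable denotes the corresponding part of the first outputs. The residuals are
$$\rho_j=\hat p_j-\sqrt{\tfrac{1-\nu}n}\,\hat V_j\mathbf 1,\qquad \rho_0=\hat z-\sqrt{\tfrac{1-\nu_\star}N}\,\hat U\mathbf 1 .$$
The group term is
$$\Phi_{\mathcal G}=\sum_{m\in\mathcal G}\ln\det(B_m^{\mathsf T}B_m)-\frac{\|B_\star S_\star\|_{\rm F}^2}T-\sum_f\frac{\|B_fS_f-B_\star S_\star\|_{\rm F}^2}{T\delta^2}.$$
The term $\Phi_i$ collects the remaining terms of node $i$, and is written out for each family below.

A common rotation of all $B_m$, $m\in\mathcal G$, leaves $\Phi_{\mathcal G}$ unchanged. Let $w$ and $\hat w$ be the second source and second output of $\star$ on the indices that carry $z$. Differentiating (8) along this rotation shows that every maximizer satisfies

$$\langle\hat w,\rho_0\rangle=\nu_\star\langle\hat w,\hat z\rangle.\tag{9}$$

**Lemma 1 (alignment of signs).** *Work on $\mathcal E$, and let $c\in[1,2]$ and $\sigma_i\in\{\pm1\}$. Suppose that $\hat x=c\sigma_ix+O^*(L^{-1/4})$ for every node $i$ and every vector $x$ it owns. Suppose also that $\rho_j=O^*(L^{-1/4})$ for $1\le j\le N$. Then all the $\sigma_i$ are equal.*

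*Proof.* Let $\sigma^{(j)}$ list the signs of the owners of the columns of $V_j$. Substituting (4) into $\rho_j$ and using $\sqrt\nu\le L^{-1/4}$ gives
$$V_j(\sigma_{h_j}\mathbf 1-\sigma^{(j)})=O^*(L^{-1/4}).$$
For large $a$, the norm of this vector is below $n^{-21}$. The vector in parentheses is $\pm2x$ for some $x\in\{0,1\}^n$, so the first property of $\mathcal E$ forces $x=0$. Consecutive links share a hub, so all signs agree. ∎

### B. Attainment of the Bound

**Theorem 2 (ML attains the iCRLB).** *In both families, for all nonsingular mixing matrices, any global maximizer of (1) satisfies*
$$\mathrm{ISR}_{\rm norm}=(1+o(1))\,\mathrm{iCRLB}_{\rm norm},$$
*with the ISR defined by (3). The same holds for each individual element with $m\in\mathcal G$.*

*Proof.* We treat Family S here and Family W in the Appendix. We first compare the value of (8) at a maximizer with its value at the true parameters.

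For a node with first demixing row $b$,
$$\Phi_i=\ln(b^{\mathsf T}R_ib)-b^{\mathsf T}R'_ib,\qquad R_i=S_iS_i^{\mathsf T}/T.$$
The matrix $R'_i$ is the same sample average weighted by the inverse variances of the first source, omitting any indices that carry some $p_j$. On $\mathcal E$,
$$R_i=I+O^*(T^{-1/2}),\qquad R_i'=\operatorname{diag}(1,4/3)+O^*(T^{-1/2}).$$
Because the eigenvalues are separated, a change of coordinates $I+O^*(T^{-1/2})$ turns the two forms into $\alpha^2+\beta^2$ and $\mu_1\alpha^2+\mu_2\beta^2$. Here $\mu_1=1+O^*(T^{-1/2})$ and $\mu_2=4/3+o(1)$. In these coordinates,

$$\max\Phi_i-\Phi_i=\varphi\big(\mu_1(\alpha^2+\beta^2)\big)+(\mu_2-\mu_1)\beta^2 .\tag{10}$$

At the true parameters, (10) is $O^*(1/T)$.

For the group, put $R_\star=S_\star S_\star^{\mathsf T}/T$ and $R_f=\Xi_f\Xi_f^{\mathsf T}/T$. Both are $I+O^*(T^{-1/2})$. We have
$$B_fS_f-B_\star S_\star=(B_f-B_\star)S_\star+B_f\Xi_f .$$
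Since $S_\star\Xi_f^{\mathsf T}/T=O^*(T^{-1/2})$ and $B_f=O^*(1)$, the cross term can be absorbed:
$$\tfrac1T\|B_fS_f-B_\star S_\star\|_{\rm F}^2\ge\operatorname{Tr}(B_fR_fB_f^{\mathsf T})+\tfrac12\|B_f-B_\star\|_{\rm F}^2-O^*(1/T).$$
Now use the identity
$$\ln\det(B^{\mathsf T}B)-\operatorname{Tr}(BRB^{\mathsf T})=-\ln\det R-2-\operatorname{Tr}\varphi(BRB^{\mathsf T}).$$
It gives

$$\Phi_{\mathcal G}(I)-\Phi_{\mathcal G}(B)\ge\sum_{m\in\mathcal G}\operatorname{Tr}\varphi(B_mR_mB_m^{\mathsf T})+\frac12\sum_f\|B_f-B_\star\|_{\rm F}^2-O^*(1/T).\tag{11}$$

The residual terms of (8) are $O^*(1/T)$ at the true parameters, and $\|\hat z\|^2/T=O^*(1/T)$ at both points. At a maximizer, therefore, the residual terms and all the nonnegative terms in (10) and (11) are $O^*(1/T)$. This has three consequences:

- The first row of node $i$ is $(\sigma_i,0)+O^*(T^{-1/2})$ for some sign $\sigma_i$.
- There is one orthogonal matrix $\Theta$ with $B_m=\Theta+O^*(T^{-1/2})$ for all $m\in\mathcal G$.
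- $\rho_j=O^*(\sqrt\nu)$ for $0\le j\le N$.

By Lemma 1 the signs agree. Negating all first outputs, or all second outputs, changes neither (1) nor (3). So we may assume that all $\sigma_i=1$ and that $\Theta$ is a rotation with first row $(\cos\psi,\sin\psi)$, $|\psi|\le\pi$. Then
$$\rho_0=(\cos\psi-1)z+(\sin\psi)w+\sqrt\nu\,\xi_0+O^*(T^{-1/2}).$$
The Gram matrix of $z,w$ is $r(I+o(1))$, so $\psi=O^*(\sqrt\nu)$. Since $\nu\le T^{-1/2}$, it follows that
$$\rho_0=\psi w+\sqrt\nu\,\xi_0+O^*(T^{-1/2}),\qquad\hat w=w+O^*(\sqrt\nu).$$
Substitution into (9) yields

$$\psi=-(1+o(1))\,\frac{\sqrt\nu\,\langle w,\xi_0\rangle}{r}+O^*(T^{-1/2}).\tag{12}$$

For $m\in\mathcal G$, both ratios $G_m[k,\ell]/G_m[k,k]$ equal $\pm\tan\psi+O^*(T^{-1/2})$, so clipping is inactive on $\mathcal E$. For large $a$, the error $O^*(T^{-1/2})$ is $o(\sqrt{\nu/r})$. The variable $\sqrt\nu\langle w,\xi_0\rangle/r$ has second moment $\nu/r$ and fourth moment $O(\nu^2/r^2)$. The event $\mathcal E^c$ therefore contributes negligibly, both to that second moment and to (3). Hence both ISR elements are $(1+o(1))\nu/r$.

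For node datasets, the first consequence above and $y'_m\perp y_m$ give ISR elements $O^*(1/T)=o(\nu/r)$. Theorem 1 completes the proof. ∎

## V. Separation in Polynomial Time

Continuous random variables in the reductions are sampled to sufficiently high polynomial precision. This changes the distribution of an algorithm's rounded input negligibly.

### A. Hiding the Signs

We first replace a Gaussian link matrix by one that looks the same to efficient algorithms but reveals only part of the sign information.

**Lemma 2 (a lossy link).** *For large $n$, there is a distribution $\mathcal D$ on $\mathbb R^{r\times n}$ with the following properties.*

1. *Under LWE, $N$ independent samples of $\mathcal D$ are computationally indistinguishable from $N$ independent standard Gaussian matrices.*
2. *Let $V\sim\mathcal D$, a uniform $\tau\in\{\pm1\}^n$ and a standard Gaussian $\xi$ be independent. Put $p=\sqrt{(1-\nu)/n}\,V\tau+\sqrt\nu\,\xi$. Then*
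$$\vartheta:=E\big[(E[\tau_1\mid V,p])^2\big]\le1/2 .$$

*Proof.* Let $q$ be the least prime above $L$, so $q\le2L$. The *lift* of $x\in\mathbb Z_q$ is a standard Gaussian $g$ conditioned on
$$|g|\le d,\qquad\lfloor qdg\rfloor\equiv x\pmod q.$$
By Poisson summation, the fractional part of $dg$ for an unconditioned $g$ has density $1+O(e^{-n})$. Also $\Pr(|g|>d)\le2e^{-n/2}$. So a lift can be sampled by rejection in an expected $O(q)$ trials, and the lift of a uniform residue is within $e^{-\Omega(n)}$ of $\mathcal N(0,1)$ in total variation.

Draw $\mathsf G\in\mathbb Z_q^{r\times d}$ and $\mathsf S\in\mathbb Z_q^{d\times n}$ uniformly. Let $\mathsf E$ have independent LWE errors, conditioned to have magnitude at most $d$. This conditioning changes their law negligibly. Define $\mathcal D$ by lifting the entries of $\mathsf G\mathsf S+\mathsf E\bmod q$ independently.

For the first property, replace the $Nn$ columns of the residue matrices by uniform columns, one at a time. Each replacement is an LWE instance, because all other columns can be generated given its matrix $\mathsf G$.

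For the second property, fix $V$ in the support of $\mathcal D$ and let $Z=\lfloor qdV\rfloor$. The residue $Z\tau\bmod q$ is determined by $\mathsf S\tau\bmod q$ and $\mathsf E\tau$. The entries of $Z\tau$ have magnitude at most $qn^2$. As $\tau$ varies, $Z\tau$ therefore takes at most
$$q^d(2nd+1)^r(2n^2+1)^r\le q^dn^{4r}$$
values.

Moreover, $\|(V-Z/(qd))\tau\|^2\le rn/q^2$. Compare the law of $p$ given $\tau$ with the Gaussian law obtained by replacing $V$ with $Z/(qd)$. The latter depends on $\tau$ only through $Z\tau$, and the Kullback–Leibler divergence between the two is at most $r/(2q^2\nu)\le1$. Thus, in nats,
$$I(\tau;V,p)\le H(Z\tau\mid V)+I(\tau;p\mid V,Z\tau)\le d\ln q+4r\ln n+1\le n/4 .$$

The $\tau_i$ are independent and the columns of $V$ are exchangeable, so $I(\tau_1;V,p)\le1/4$. Pinsker's inequality gives $\vartheta\le2I(\tau_1;V,p)\le1/2$. ∎

The chain of hubs turns this partial uncertainty into computational independence.

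**Lemma 3 (the target looks independent).** *Give each node an independent uniform sign $\sigma_i$. Let $\mathcal V$ list all owned vectors, each multiplied by its owner's sign. Let $z'$ be an independent standard Gaussian vector. Under LWE, every polynomial-time test distinguishes $(\mathcal V,z)$ from $(\mathcal V,z')$ with advantage $o(1)$.*

*Proof.* Mark the signed variables with tildes. The matrices $\tilde V_j$ and $\tilde U$ are standard Gaussian and independent of the signs. Put $\pi_j=\sigma_{h_j}$ and $\tau^{(j)}=\sigma_{h_j}\sigma^{(j)}$, with $\sigma^{(j)}$ as in Lemma 1.

The map $\sigma\mapsto(\pi_0,\tau^{(1)},\dots,\tau^{(N)})$ is a bijection, so its components are independent and uniform. Writing $\pi=(\pi_1,\dots,\pi_N)$, we have $\pi_j=\pi_{j-1}\tau_1^{(j)}$ and
$$\tilde p_j=\sqrt{\tfrac{1-\nu}n}\,\tilde V_j\tau^{(j)}+\sqrt\nu\,\tilde\xi_j,\qquad z=\sqrt{\tfrac{1-\nu_\star}N}\,\tilde U\pi+\sqrt{\nu_\star}\,\xi_0 .$$

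Both experiments can be generated efficiently from the $\tilde V_j$. By Lemma 2, we may draw these matrices from $\mathcal D$ in both. It remains to show that the two modified experiments are close in total variation.

Let $\mathcal Y=(\tilde V_j,\tilde p_j)_{j\le N}$, so that $\mathcal V=(\mathcal Y,\tilde U)$. For fixed $\pi$, Mehler's formula gives the density of $(\tilde U,z)$ relative to that of $(\tilde U,z')$:
$$\Lambda_\pi=\prod_{t=1}^r\sum_{k\ge0}(1-\nu_\star)^{k/2}\,\mathsf H_k(z_t)\,\mathsf H_k\big((\tilde U\pi)_t/\sqrt N\big),$$
where the $\mathsf H_k$ are the orthonormal Hermite polynomials. The likelihood ratio of the two experiments is the average of $\Lambda_\pi$ over the posterior of $\pi$ given $\mathcal Y$.

Let $\pi,\pi'$ be conditionally independent draws from that posterior, and put $\omega=\langle\pi,\pi'\rangle/N$. Hermite orthogonality gives the chi-square divergence:

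$$1+\chi^2=E\big[(1-(1-\nu_\star)\omega)^{-r}\big].\tag{13}$$

The posterior factors over the links. After averaging over $\mathcal Y$, the products $\tau_1^{(j)}\tau_1'^{(j)}$ are therefore i.i.d. signs with mean $\vartheta\in[0,1/2]$, independent of $\pi_0\pi_0'$. With $x_j=\pi_j\pi'_j$, the variables $x_j-\vartheta x_{j-1}$ are martingale differences bounded by 2, and
$$\sum_{j=1}^N(x_j-\vartheta x_{j-1})=(1-\vartheta)N\omega+\vartheta(x_N-x_0).$$
Since $N=n^4$, Azuma's inequality gives $\Pr(|\omega|>n^{-5/4})\le2e^{-cn^{3/2}}$.

The integrand in (13) never exceeds $\nu_\star^{-r}\le L^r=e^{O(n)}$. Hence
$$1+\chi^2\le(1-n^{-5/4})^{-r}+e^{O(n)-cn^{3/2}}=1+o(1).$$
The total variation distance is at most $\sqrt{\chi^2}/2=o(1)$. ∎

### B. The Lower Bound

**Theorem 3 (polynomial time gives chance-level separation).** *Assume LWE. In either family, let the $A_m$ be independent Haar-distributed orthogonal matrices, and let $m$ be a uniformly chosen dataset. For every polynomial-time separator and each $k\ne\ell$, the ratio $G_m[k,\ell]/G_m[k,k]$ converges in distribution to a standard Cauchy variable. Moreover,*
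$$\mathrm{ISR}_{\rm norm}\to2/\pi .$$

*Proof.* It suffices to take $m$ uniform in $\mathcal G$. Given a challenge $(\mathcal V,z^\circ)$ from Lemma 3, carry out the construction of Section II with $\mathcal V$ in place of the owned vectors and $z^\circ$ in place of $z$. Generate all other variables afresh and apply independent Haar mixing matrices. Run the separator, and test whether $G_m[k,\ell]/G_m[k,k]\le x$ for a fixed rational $x$.

Suppose that $z^\circ=z$. The fresh variables are symmetric and (6) is linear. So the simulated sources have the law of the true sources with all first sources of node $i$ multiplied by $\sigma_i$. The Haar matrices of the node datasets absorb these signs. The mixtures and the matrices $(A_m)_{m\in\mathcal G}$ thus have exactly the joint law in the theorem.

Suppose instead that $z^\circ=z'$. Then $S_\star$ is standard Gaussian and independent of the node datasets. Let $\Theta$ be an independent Haar matrix. By (5), replacing $(A_m,S_m)$ with $(A_m\Theta^{\mathsf T},\Theta S_m)$ for all $m\in\mathcal G$ preserves the joint law. This replacement leaves the mixtures unchanged and turns $G_m$ into $G_m\Theta^{\mathsf T}$. Each row of $G_m$ therefore has a uniform direction, and the ratio is exactly standard Cauchy.

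By Lemma 3, the acceptance probabilities in the two cases differ by $o(1)$, which proves convergence in distribution. The two sources have equal powers on $\mathcal G$, so
$$\mathrm{ISR}_{\rm norm}\to\frac2\pi\int_0^{\pi/2}\min\{1,\tan^2\psi\}\,d\psi=\frac2\pi .\qquad∎$$

The failure is not a permutation ambiguity, since the limiting direction of each row is uniform.

Theorem 3 also limits solvers of extended SeDJoCo. For the ML solution, the ratio at a random dataset tends to zero in probability by Theorem 2, whereas the Cauchy law has no atom at zero. Under the hypotheses of Theorem 3, any polynomial-time combination of initializations, Newton or relaxation steps, and correction steps therefore finds the ML solution with probability $o(1)$.

## VI. Conclusion

We exhibited two-source, semi-blind Gaussian IVA models in which ML separation attains a vanishing iCRLB in clipped ISR. Under LWE and random orthogonal mixing, no polynomial-time separator asymptotically improves on the unprocessed mixtures in these models. With stationary sources this can happen when $T$ exceeds any prescribed power of $M$. With polynomially many datasets it happens already for temporally i.i.d. sources.

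The covariances are specially designed. They contain nearly exact linear relations with inverse-polynomial noise, and $M$ grows with $T$. The results are therefore consistent with the small-dimensional simulations of [3]. They show that, under LWE, a general polynomial-time guarantee for extended SeDJoCo needs assumptions beyond exact knowledge of the covariances, a small iCRLB, and statistical efficiency of ML.

## Appendix: Proof of Theorem 2 for Family W

We work on $\mathcal E$ and put $c_*=(1-2/T)^{-1/2}$. By (7), a maximizer has $B_m=O(L)$, and its residuals in the relations (5) and (6) are $O^*(\delta L)$.

**Node terms.** Fix a node $i$. Write the first outputs of its datasets as
$$y_m=(c_i+\alpha_m)s_m+\beta_mw_m,$$
with $\alpha_m=0$ in the dataset of $u_{i0}$. Let $\gamma$ collect the other $4L+1$ coefficients $\alpha_m,\beta_m$. Label the datasets of $u_{il}$ and $v_{il}$ by $l$ and $l'$. Then
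$$\Phi_i=\sum_m\ln\frac{\|y_m\|^2}T-\frac1T{\sum_{l\ge0}}'\|y_l\|^2-\frac1{T\delta^2}\sum_{l=1}^L\|y_{l'}-y_0-y_l\|^2,$$
where the primed sum omits the dataset carrying some $p_j$, if there is one.

The $l$-th residual equals $\delta(c_i+\alpha_{l'})\xi_{il}+(H_i\gamma)_l$, where
$$(H_i\gamma)_l=\alpha_{l'}u_{i0}+(\alpha_{l'}-\alpha_l)u_{il}+\beta_{l'}w_{l'}-\beta_0w_0-\beta_lw_l .$$
The five vectors on the right have Gram matrix $T(I+o(1))$. Thus $\|(H_i\gamma)_l\|^2$ is at least the sum of squares of the five entries of $\gamma$ involved. It follows that $\|H_i\gamma\|\ge\|\gamma\|$ for every $\gamma$, and that all entries of $\gamma$ are $O^*(\delta L)$ at a maximizer.

Let $\bar\xi_i$ stack the $\xi_{il}$, and put
$$W_i=\frac1T\Big({\sum_{l\ge0}}'\|u_{il}\|^2+\operatorname{dist}^2(\bar\xi_i,\operatorname{range}H_i)\Big).$$
The map $H_i$ is independent of $\bar\xi_i$ and has rank $4L+1$ almost surely. The squared distance is therefore chi-square with $LT-4L-1$ degrees of freedom, and
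$$\frac{W_i}{2L+1}=c_*^{-2}+O^*(L^{-1/2}).$$

Set $Y_i=c_i^2+L^{-4}$. At a maximizer, $\|y_m\|^2\le Y_i\|s_m\|^2$. The quadratic terms subtracted in $\Phi_i$ total at least $c_i^2W_i-O^*(\delta L^3)$. With $\kappa_i=\sum_m\ln(\|s_m\|^2/T)$, we obtain

$$\Phi_i\le\kappa_i+(2L+1)\ln Y_i-W_iY_i+o(1).\tag{14}$$

**Group term.** The residual bound for (5) gives $B_f-B_\star=O^*(\delta L)$. Let $\Pi$ project onto the orthogonal complement of the row space of $S_\star$, and put
$$W=\frac1T\sum_f\Xi_f\Pi\,\Xi_f^{\mathsf T},\qquad Y=B_\star^{\mathsf T}B_\star+L^{-4}I .$$
The matrix $TW$ is Wishart with $F(T-2)$ degrees of freedom, so $W/(F+1)=c_*^{-2}I+O^*(F^{-1/2})$.

We have $B_m^{\mathsf T}B_m\preceq Y$ on $\mathcal G$, and $\|\hat z\|^2\le\|B_\star S_\star\|_{\rm F}^2$. Projecting each follower residual by $\Pi$ gives $\delta B_f\Xi_f\Pi$. Replacing $B_f$ by $B_\star$ in these projections changes the total by $O^*(\delta L^4)$. Hence

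$$\Phi_{\mathcal G}+\frac{\|\hat z\|^2}T\le(F+1)\ln\det Y-\operatorname{Tr}(WY)+o(1).\tag{15}$$

Up to $o(1)$ and constants independent of the parameters, the right sides of (14) and (15) are the negatives of

$$(2L+1)\,\varphi\Big(\frac{W_iY_i}{2L+1}\Big)\qquad\text{and}\qquad(F+1)\operatorname{Tr}\varphi\Big(\frac{W^{1/2}YW^{1/2}}{F+1}\Big).\tag{16}$$

**A comparison point.** Writing $+$ for the pseudoinverse, take
$$c_i=c_*,\qquad\gamma=-c_*\delta H_i^+\bar\xi_i,\qquad B_\star=c_*I,\qquad B_f=c_*(I-\delta\,\Xi_fS_\star^+).$$
At this point, (14) and (15) are equalities up to $O(1)$. The quantities (16) and the residual terms in (8) are all $O^*(1)$ there.

Comparing values of (8) shows that these nonnegative quantities are also $O^*(1)$ at a maximizer. Consequently, for one orthogonal matrix $\Theta$,
$$|c_i|=c_*+O^*(L^{-1/2}),\qquad B_m=c_*\Theta+O^*(L^{-1})\quad(m\in\mathcal G),$$
and $\rho_j=O^*(L^{-1/2})$ for $j\ge1$. By Lemma 1 and the global sign symmetries, we may take all $c_i>0$, and take $\Theta$ to be a rotation with first row $(\cos\psi,\sin\psi)$, $|\psi|\le\pi$.

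**The angle.** Write $U\mathbf 1/\sqrt{2N}=(z+\zeta)/2$. Since $\nu_\star=1/2$, the vector $\zeta$ is standard Gaussian and independent of $(z,w)$. Up to errors $O^*(L^{-1/2})$,
$$\hat z=c_*(z\cos\psi+w\sin\psi),\qquad\hat w=c_*(w\cos\psi-z\sin\psi),\qquad\rho_0=\hat z-\tfrac{c_*}2(z+\zeta).$$

A maximizer of (8) minimizes $2\|\rho_0\|^2-\|\hat z\|^2$ over common rotations of the group. Uniformly in the angle, this quantity is a constant plus $c_*^2T(-2\cos\psi+o(1))$. Hence $\psi=o(1)$. Equation (9) now gives
$$\psi=(1+o(1))\,\frac{\langle w,\zeta\rangle}T+O^*(L^{-1/2}).$$

The variable $\langle w,\zeta\rangle/T$ has second moment $1/T$ and fourth moment $O(1/T^2)$. As after (12), both ISR elements of every $m\in\mathcal G$ are $(1+o(1))/T$. The node datasets form a fraction $O^*(1/L)=o(1/T)$ of all datasets, and their clipped ISR elements are at most 1. Theorem 1 completes the proof. ∎

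## References

[1] M. Anderson, T. Adalı and X.-L. Li, "Joint blind source separation with multivariate Gaussian model: Algorithms and performance analysis," *IEEE Trans. Signal Process.*, 2012.

[2] M. Anderson, G.-S. Fu, R. Phlypo and T. Adalı, "Independent vector analysis: Identification conditions and performance bounds," *IEEE Trans. Signal Process.*, 2014; arXiv:1303.7474.

[3] A. Weiss, A. Yeredor, S. A. Cheema and M. Haardt, "The extended 'sequentially drilled' joint congruence transformation and its application in Gaussian independent vector analysis," *IEEE Trans. Signal Process.*, 2017; arXiv:2008.13199.

[4] A. Yeredor, B. Song, F. Roemer and M. Haardt, "A 'sequentially drilled' joint congruence (SeDJoCo) transformation with applications in blind source separation and multiuser MIMO systems," *IEEE Trans. Signal Process.*, 2012.

[5] A. Yeredor, Y. Cheng and M. Haardt, "On multiple solutions of the 'sequentially drilled' joint congruence transformation (SeDJoCo) problem for semi-blind source separation," *Proc. ICASSP*, 2016.

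[6] A. Weiss, A. Yeredor, S. A. Cheema and M. Haardt, "A maximum likelihood 'identification-correction' scheme of sub-optimal 'SeDJoCo' solutions for semi-blind source separation," *Proc. ICASSP*, 2017.

[7] A. Auddy and M. Yuan, "Large dimensional independent component analysis: Statistical optimality and computational tractability," arXiv:2303.18156.

[8] S. Goldwasser, Y. T. Kalai, C. Peikert and V. Vaikuntanathan, "Robustness of the learning with errors assumption," *Proc. Innovations in Computer Science*, 2010.

[9] D. Micciancio and C. Peikert, "Hardness of SIS and LWE with small parameters," *Proc. CRYPTO*, 2013.

[10] A. Gupte, N. Vafa and V. Vaikuntanathan, "Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures," *Proc. FOCS*, 2022.

[11] M. J. Song, I. Zadik and J. Bruna, "On the cryptographic hardness of learning single periodic neurons," arXiv:2106.10744.

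[12] O. Regev, "On lattices, learning with errors, random linear codes, and cryptography," *J. ACM*, 2009; arXiv:2401.03703.

[13] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, 2013.
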